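# Out-of-Sample Optimality of Quantile Portfolios in Large Factor Markets With Heavy-Tailed or Contaminated Signals

Claude

*Autonomous unpublished manuscript*

***Abstract*—The quintile portfolio is known to solve one particular robust optimization problem. This leaves open whether another uncertainty set, risk measure, or constraint would do better out of sample, and why about 20% of the assets should be held. We answer both questions in a long-only market with $N$ assets, $K$ factors with arbitrary known loadings, and independent asset-specific alphas and estimation errors. Suppose the alphas are i.i.d. Gaussian and the errors are i.i.d. with a finite mean and a long right tail. Then no portfolio that maximizes estimated return minus a penalty, chosen independently of the alphas and errors, beats a factor-adjusted quantile portfolio by more than $O(K/N)$ in expected alpha. The same holds for every smooth, Lipschitz, nondecreasing concave utility if the competitor has on average the factor exposures of the $1/N$ portfolio. The optimal cutoff is the peak of the hazard rate of the signal. When $K=o(N)$, one cross-section suffices to choose the fraction, and diversified mean-variance portfolios lose a fixed share of the attainable alpha. We also consider Gaussian signals that are each replaced, with probability $\eta\le1/6$, by independent continuous noise with a bounded first moment. There a quantile portfolio is within $O(K/N)$ of the maximin expected alpha over all portfolio rules, and it is the quintile portfolio when $\eta\approx6.5\%$.**

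***Index Terms*—Quintile portfolio, robust portfolio design, estimation error, factor model, hazard rate, minimax optimality.**

## I. Introduction

Most quantitative portfolios come from trading an estimated return against a penalty. Given an estimate $\hat{\boldsymbol\mu}$ of the expected returns of $N$ assets, a long-only investor solves

$$\begin{array}{ll}\underset{\mathbf w}{\text{maximize}}&\hat{\boldsymbol\mu}^T\mathbf w-g(\mathbf w)\\ \text{subject to}&\mathbf w\ge\mathbf 0,\ \mathbf 1^T\mathbf w=1.\end{array}\tag{1}$$

A quadratic $g$ gives Markowitz's portfolio [2]. Other choices give worst-case robust portfolios, tail-risk portfolios, and arbitrary further constraints. Yet simple rules often do better out of sample [3]. The best known are the $1/N$ portfolio and the quintile portfolio, which weights the top 20% of the assets equally.

The $1/N$ portfolio has several explanations. It is optimal under extreme ambiguity [4], in a large one-factor market with diversifiable risk [5], and under exchangeable beliefs [6]. These results concern a rule that ignores the signal $\hat{\boldsymbol\mu}$. The optimal use of noisy alphas by an unconstrained arbitrageur is studied in [7] and leads to graded weights.

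For the quintile portfolio, Zhou and Palomar [1] showed that an $\ell_1$ uncertainty ball, i.e., $g(\mathbf w)=\epsilon\|\mathbf w\|_\infty$, produces equal weights on the top-ranked assets. Their analysis does not compare penalties out of sample, and $\epsilon$ is chosen to produce 20%. They also found that a market-neutral constraint destroys the simple ranking, and they left general risk control open.

In this paper, we compare quantile portfolios with all problems of the form (1) at once. The market has $K$ factors with known loadings. Its asset-specific terms are independent of each other and of $g$.

1. Suppose the average alpha above a cutoff peaks at an interior cutoff, and regularity conditions hold. Then a factor-adjusted quantile portfolio is within $O(K/N)$ of every optimizer that has on average the exposures of the $1/N$ portfolio. This holds for all smooth Lipschitz risk-averse utilities simultaneously, and it extends to other diversified benchmarks (Theorem 4).
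2. For Gaussian alphas and i.i.d. long-tailed errors, the cutoff is the peak of the signal's hazard rate. If the peak is unique and nondegenerate, every nearly optimal optimizer must act as a quantile screen, and the order $K/N$ is sharp for factor-invariant rules (Theorem 7).
3. In the same model with $K=o(N)$, diversified mean-variance portfolios fall short by a fixed percentage (Theorem 8). The fraction can be selected from $\hat{\boldsymbol\mu}$ alone (Theorem 9).
4. For Gaussian signals with a small rate of independent contamination, a quantile portfolio is within $O(K/N)$ of the maximin expected alpha among *all* rules (Theorem 10).

We use several ideas from other fields. Pooling candidates is the optimal monotone response to a nonmonotone score, by Myerson's ironing argument [8]. It has recently been proved optimal among score-monotone rules for best-of-$N$ selection [9]; see also [10] for best-of-$N$ with Student errors. Lemma 2 is a form of that argument and is not new. Hazard rates likewise govern prize sharing in tournaments [11], and the least favorable law in Section V follows Huber's construction [12]. The selection results [8]–[10] have no factor errors, exposure constraints, or risk aversion. Our contribution is the list above, in which the loadings are arbitrary and $K$ may grow with $N$.

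Section II gives the model, and Section III proves the main comparison. Section IV studies the optimal fraction. Section V treats contaminated signals, Section VI gives numerical values, and Section VII concludes.

## II. Market Model and Portfolio Rules

The next-period returns and the observed signal are

$$\mathbf r=\boldsymbol\mu+\mathbf B\boldsymbol\xi+\boldsymbol\zeta,\qquad \hat{\boldsymbol\mu}=\mathbf y+\mathbf B\boldsymbol\theta.\tag{2}$$

Here $\boldsymbol\mu$ contains the unknown alphas and $y_i$ is a noisy version of $\mu_i$. The known matrix $\mathbf B\in\mathbb R^{N\times K}$ has rank $K$, and its column space $\mathcal V$ contains $\mathbf 1$. The vector $\boldsymbol\theta$ collects the factor premia and their estimation errors.

Let $\omega$ denote any side information. We include $\boldsymbol\theta$ in $\omega$, so competitors may know it. Our portfolios do not use it.

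*Assumption 1:* The pairs $(\mu_1,y_1),\dots,(\mu_N,y_N)$, the variable $\omega$, and the pair $(\boldsymbol\xi,\boldsymbol\zeta)$ are mutually independent. Each $y_i$ is atomless. Moreover, $\mathbb E\mu_i^2\le\sigma^2$, $\mathbb E\|\boldsymbol\xi\|<\infty$, $\mathbb E[\boldsymbol\zeta\mid\boldsymbol\xi]=\mathbf 0$, and $\mathbb E\boldsymbol\zeta\boldsymbol\zeta^T\preceq\sigma^2\mathbf I$.

This assumption is in force throughout. A *rule* is a measurable map $\mathbf w(\hat{\boldsymbol\mu},\omega)$ into the simplex. It is *monotone* if each $w_i$ is nondecreasing in $\hat\mu_i$ when everything else is fixed. It is an *optimizer* if it solves (1) for some $g(\cdot\,;\omega)$ that takes values in $\mathbb R\cup\{+\infty\}$ and is finite somewhere on the simplex.

The penalty need not be convex or symmetric. It may use the true covariance matrix and the true laws of all the variables. In particular, the long-only robust formulation with general risk control in [1, Sec. V-D] is covered for every error set.

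*Lemma 1:* Every optimizer is monotone.

*Proof:* Let $\mathbf w$ and $\mathbf w'$ solve (1) at $\hat{\boldsymbol\mu}$ and $\hat{\boldsymbol\mu}'$. Adding the two optimality inequalities gives $(\hat{\boldsymbol\mu}-\hat{\boldsymbol\mu}')^T(\mathbf w-\mathbf w')\ge0$. Take signals that differ in one coordinate. ■

Below, $C$ and $c$ are positive constants. They may depend on the constants and laws fixed in the assumptions, but never on $N$, $K$, or $\mathbf B$.

## III. Comparing the Quantile Portfolio With All Optimizers

### A. How Much Can an Optimizer Earn?

Define

$$S_i(s)=\mathbb P(y_i>s),\qquad A_i(s)=\mathbb E[\mu_i\mid y_i>s],\qquad m_i(s)=\mathbb E[\mu_i\mid y_i=s].$$

Put $A_i(-\infty)=\mathbb E\mu_i$ and $\alpha_i=\sup_sA_i(s)$.

*Assumption 2:* There are $p_0\in(0,1/2)$, $M\ge1$, and a positive function $\kappa$ such that, for every $i$:

- $\alpha_i=A_i(t_i)$ for a cutoff $t_i$ with $p_i:=S_i(t_i)\in[p_0,1-p_0]$;
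- $z_i:=y_i-t_i$ satisfies $\mathbb E|z_i|\le M$ and has a density of at least $\kappa(R)$ on $[-R,R]$, for every $R$;
- $|m_i(s)-\alpha_i|\le M|s-t_i|$ for all $s$.

In addition, $\boldsymbol\alpha=(\alpha_i)\in\mathcal V$.

The first condition is the substantive one. It says that the most extreme signals are not the most profitable, and Lemma 6 derives it from heavy tails. The equality $m_i(t_i)=\alpha_i$ is the first-order condition for $t_i$. The condition $\boldsymbol\alpha\in\mathcal V$ is automatic for identical laws. Otherwise it is obtained by adding one column to $\mathbf B$.

*Lemma 2:* Under Assumption 2, let $w_i\in[0,1]$ be nondecreasing in $\hat\mu_i$. There is a measure $\nu_i$ on $[-\infty,\infty)$ of total mass $\mathbb Ew_i$ such that

$$\mathbb E[\mu_iw_i]=\int A_i\,d\nu_i\le\alpha_i\,\mathbb Ew_i.\tag{3}$$

*Proof:* For $x\in(0,1)$, let $T_i(x)=\inf\{y_i:w_i>x\}\in[-\infty,\infty]$. This is a function of $(\mathbf y_{-i},\omega)$, so it is independent of $(\mu_i,y_i)$. Almost surely, $w_i=\int_0^1 1\{y_i>T_i(x)\}\,dx$. Hence (3) holds with

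$$\nu_i(E)=\int_0^1\mathbb E\big[S_i(T_i(x))\,1\{T_i(x)\in E\}\big]\,dx.\tag{4}$$

■

### B. The Factor-Adjusted Quantile Portfolio

Fix a benchmark $\mathbf b$ in the simplex. The *factor-adjusted quantile portfolio* $\mathbf q$ is a solution of

$$\begin{array}{ll}\underset{\mathbf w}{\text{maximize}}&(\hat{\boldsymbol\mu}-\mathbf t)^T\mathbf w\\ \text{subject to}&\mathbf B^T\mathbf w=\mathbf B^T\mathbf b,\quad 0\le w_i\le b_i/p_i.\end{array}\tag{5}$$

It is fully invested because $\mathbf 1\in\mathcal V$. When $\mathbf b=\mathbf 1/N$, all $p_i$ equal $p$, and all $t_i$ are equal, the vector $\mathbf t$ drops out. We then write $\mathbf q_p$ for the solution. For $K=1$, $p=1/5$, and $N$ divisible by five, this is the usual quintile portfolio. An inverse-volatility benchmark gives inverse-volatility weights instead.

Dualizing the common cap $1/(pN)$ shows that $\mathbf q_p$ maximizes $\hat{\boldsymbol\mu}^T\mathbf w-\epsilon\|\mathbf w\|_\infty$ under the sign and exposure constraints, for some data-dependent $\epsilon\ge0$. It is thus an $\ell_1$-robust portfolio in the sense of [1]. Problem (5) is also the dual of a quantile regression of the signal on the loadings [13], [14], and $\mathbf q$ selects assets by the signs of the residuals.

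The next lemma turns a one-dimensional inequality for each asset into a guarantee for (5). It does not require $p_i=\mathbb P(z_i>0)$, which will matter in Section V.

*Lemma 3:* Let $z_1,\dots,z_N$ be independent and atomless. Suppose $\mathbb E|z_i|\le M$ and $\mathbb P(z_i\in I)\ge\kappa(R)|I|$ for all $R$ and all intervals $I\subset[-R,R]$. Let $c_i>0$, $p_i\in[p_0,1-p_0]$, and $\dim\mathcal V\le K$. Let $\mathbf a$ maximize $\sum_ic_iz_ia_i$ over $[0,1]^N$ subject to

$$\sum_ic_i(a_i-p_i)v_i=0\quad\text{for all }\mathbf v\in\mathcal V.$$

Suppose that functions $\pi_i$ with $|\pi_i(s)|\le M(1+|s|)$ and numbers $\gamma_i$ satisfy

$$G_i(s):=\mathbb E\big[(\pi_i(z_i)-s)1\{z_i>s\}\big]+p_is\ \ge\ \gamma_i\quad\text{for all }s\in\mathbb R.\tag{6}$$

Then almost surely all but at most $K$ of the $a_i$ equal $0$ or $1$, and

$$\mathbb E\sum_ic_i\pi_i(z_i)a_i\ \ge\ \sum_ic_i\gamma_i-CK\max_ic_i.\tag{7}$$

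*Proof:* See Appendix A. ■

We first apply this to (5). Discard the assets with $b_i=0$ and put $c_i=b_i/p_i$, so that $q_i=c_ia_i$. The term $\boldsymbol\theta^T\mathbf B^T\mathbf w$ is constant on the feasible set.

Take $\pi_i(s)=s$. If $p_i=\mathbb P(z_i>0)$, the convex function $G_i(s)=\mathbb E(z_i-s)^+ +p_is$ is minimized at zero, so we may take $\gamma_i=\mathbb Ez_i^+$. With $w_i^0=c_i1\{z_i>0\}$, we obtain

$$\mathcal E:=\sum_i|z_i|\,|q_i-w_i^0|=\mathbf z^T(\mathbf w^0-\mathbf q),\qquad \mathbb E\mathcal E\le CK\|\mathbf b\|_\infty.\tag{8}$$

### C. Can Any Risk-Averse Investor Do Better?

*Theorem 4:* Under Assumption 2, let $\mathbf w$ be any monotone rule, in particular any optimizer, with $\mathbf B^T\mathbb E\mathbf w=\mathbf B^T\mathbf b$. Then

$$\mathbb E[\boldsymbol\mu^T\mathbf w]\ \le\ \boldsymbol\alpha^T\mathbf b\ \le\ \mathbb E[\boldsymbol\mu^T\mathbf q]+CK\|\mathbf b\|_\infty.\tag{9}$$

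Moreover, let $u:\mathbb R\to\mathbb R$ be concave with $0\le u'\le u_1$, and let $u'$ be $u_2$-Lipschitz. Then

$$\mathbb E\,u(\mathbf w^T\mathbf r)\ \le\ \mathbb E\,u(\mathbf q^T\mathbf r)+C(u_1K+u_2)\|\mathbf b\|_\infty.\tag{10}$$

*Proof:* Lemma 2 and $\boldsymbol\alpha\in\mathcal V$ give $\mathbb E[\boldsymbol\mu^T\mathbf w]\le\boldsymbol\alpha^T\mathbb E\mathbf w=\boldsymbol\alpha^T\mathbf b$. Put $Y=\boldsymbol\alpha^T\mathbf b+\mathbf b^T\mathbf B\boldsymbol\xi$. By independence, $\mathbb E[\mathbf w^T\mathbf r\mid\boldsymbol\xi]\le Y$. Jensen's inequality then yields

$$\mathbb E\,u(\mathbf w^T\mathbf r)\le\mathbb E\,u(Y).$$

Let $\mathbf m=(m_i(y_i))_i$. The exposure constraint gives $\mathbf q^T\mathbf r=Y+Y_1+Y_2$, where

$$Y_1=(\mathbf m-\boldsymbol\alpha)^T(\mathbf q-\mathbf w^0),$$

$$Y_2=(\mathbf m-\boldsymbol\alpha)^T\mathbf w^0+(\boldsymbol\mu-\mathbf m)^T\mathbf q+\boldsymbol\zeta^T\mathbf q.$$

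By Assumption 2 and (8), $\mathbb E|Y_1|\le M\,\mathbb E\mathcal E\le CK\|\mathbf b\|_\infty$.

Each of the three terms of $Y_2$ has mean zero given $\boldsymbol\xi$ and second moment at most $\sigma^2\sum_ic_i^2$. The first is a sum of independent terms, which are centered because $A_i(t_i)=\alpha_i$. The second is a sum of independent centered terms given $(\mathbf y,\omega)$. The third is covered by Assumption 1. Taking expectations proves the second inequality in (9).

Since $\sum_ic_i^2\le\|\mathbf b\|_\infty/p_0^2$, we also have $\mathbb EY_2^2\le C\|\mathbf b\|_\infty$. Finally,

$$u(Y+Y_1+Y_2)\ge u(Y)+u'(Y)Y_2-\tfrac12u_2Y_2^2-u_1|Y_1|,$$

and $\mathbb E[u'(Y)Y_2]=0$. This proves (10). ■

The portfolio $\mathbf q$ does not depend on $u$. Every optimizer is covered by taking $\mathbf b=\mathbb E\mathbf w$, and the bound is informative when $K\|\mathbf b\|_\infty$ is small. Only the *average* holdings need to be diversified; the realized ones may be concentrated. Among such rules, risk preferences therefore matter asymptotically only through the choice of benchmark exposures.

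*Corollary 5:* Suppose the pairs $(\mu_i,y_i)$ are identically distributed. Suppose Assumption 2 holds for them and for $(-\mu_i,-y_i)$, with values $\alpha$ and $\alpha'$. Let $\mathbf q$ and $\mathbf q'$ solve (5) with $\mathbf b=\mathbf 1/N$ for the signals $\hat{\boldsymbol\mu}$ and $-\hat{\boldsymbol\mu}$.

Then every monotone long-short rule with $\mathbf 1^T\mathbf w=0$ and $\|\mathbf w\|_1\le1$ has expected alpha at most $(\alpha+\alpha')/2$. The long-short quantile portfolio $(\mathbf q-\mathbf q')/2$ has zero exposure to every factor and attains this bound up to $CK/N$.

*Proof:* Apply Lemma 2 to the positive and negative parts of $\mathbf w$. They have equal mass, at most $1/2$, and $\alpha+\alpha'\ge0$. Then apply (9) to each leg. ■

## IV. From Some Quantile to the Right Quantile

### A. Where Is the Optimal Cutoff?

*Assumption 3:* We have $y_i=\mu_i+e_i$, where $\mu_i\sim\mathcal N(0,\tau^2)$ and the $e_i$ are i.i.d. and independent of $\boldsymbol\mu$. The errors have a finite mean and are long-tailed: $\bar F(s)=\mathbb P(e_i>s)$ is positive, and $\bar F(s+1)/\bar F(s)\to1$ as $s\to\infty$.

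Student laws with more than one degree of freedom qualify, as do lognormal and stretched exponential laws. We drop the index $i$. Let $f$ be the density of $y$ and let $h=f/S$ be its hazard rate. Both are smooth and positive.

*Lemma 6:* Under Assumption 3, $A(s)=\tau^2h(s)$, and $h(s)\to0$ as $s\to\pm\infty$. Assumption 2 holds with $t$ equal to any maximizer of $h$. In particular,

$$\alpha=\tau^2\max_sh(s).\tag{11}$$

*Proof:* Let $\varphi_\tau$ be the density of $\mu$. The identity $\mathbb E[\mu1\{\mu>x\}]=\tau^2\varphi_\tau(x)$, a case of Stein's identity [16], gives $A(s)S(s)=\tau^2f(s)$. Differentiating gives $m=-\tau^2f'/f$.

Clearly $A(s)\to\mathbb E\mu=0$ as $s\to-\infty$. The ratio $\bar F(s-1)/\bar F(s)$ is bounded on $\mathbb R$. Hence $\bar F(s-x)/\bar F(s)\le C^{|x|+1}$, and this ratio tends to one for each $x$ as $s\to\infty$. By dominated convergence,

$$A(s)=\frac{\mathbb E[\mu\bar F(s-\mu)]}{\mathbb E[\bar F(s-\mu)]}\to0\quad(s\to\infty).$$

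So $h$ has a maximizer $t$, and $h'(t)=0$ reads $m(t)=\alpha$.

Bayes' formula gives $\mathbb E[\exp(\mu^2/2\tau^2)\mid y]=1/(\sqrt{2\pi}\,\tau f(y))$, while $\log f(y)\ge-C(1+y^2)$. Jensen's inequality yields $|m(y)|\le C(1+|y|)$. As $m$ is smooth,

$$|m(y)-m(s)|\le C|y-s|\quad\text{for all }y,\text{ uniformly for }s\text{ in a compact set}.\tag{12}$$

The remaining conditions are immediate. ■

Formula (11) has a direct reading in the robust problem of [1]. There, the $k$-th ranked asset enters the portfolio at the radius $\sum_{i\le k}(\hat\mu_i-\hat\mu_k)$. Let $t_p=S^{-1}(p)$. The population version of this radius, per asset, is $\epsilon(p)=\int_{t_p}^\infty S$. Since $\epsilon'(p)=1/h(t_p)$,

$$A(t_p)=\tau^2\,\frac{dp}{d\epsilon}.\tag{13}$$

*The best radius is the one at which the number of active assets grows fastest.*

### B. Is the Quantile Structure Necessary?

Write $\Delta(\mathbf w)=\alpha-\mathbb E[\boldsymbol\mu^T\mathbf w]$, and let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathcal V$. Call a rule *factor-invariant* if adding an element of $\mathcal V$ to $\hat{\boldsymbol\mu}$ does not change it. An optimizer with prescribed exposures and consistent tie-breaking is an example.

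*Theorem 7:* Under Assumption 3, suppose $h$ has a unique maximizer $t$ and $h''(t)<0$. Put $p=S(t)$, and let $\mathbf w$ be monotone.

(a) With $\tilde w_i=\mathbb E[w_i\mid\mathbf y_{-i},\omega]$,

$$\mathbb E\sum_i\Big|w_i-\frac{\tilde w_i}{p}1\{y_i>t\}\Big|\le C\sqrt{\Delta(\mathbf w)}.$$

(b) If $\mathbf w$ is factor-invariant, then $\Delta(\mathbf w)\ge c\sum_i\Pi_{ii}\,\mathbb Ew_i$. In particular, $\Delta(\mathbf w)\ge cK/N$ if $\mathbb E\mathbf w=\mathbf 1/N$ or if all $\Pi_{ii}$ are equal.

*Proof:* See Appendix B. ■

By (a), a nearly optimal rule uses an asset's own signal essentially only to decide whether to hold it. By (b), the order $K/N$ in (9) cannot be improved, for example in a market of $K$ equal sectors.

### C. How Much Does the Mean-Variance Portfolio Lose?

A mean-variance portfolio with a factor covariance matrix solves (1) with

$$g(\mathbf w)=\tfrac12\sum_id_iw_i^2+g_0(\mathbf B^T\mathbf w).\tag{14}$$

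Here $d_i>0$ is the risk aversion times the idiosyncratic variance. We let $g_0$ be any closed convex function for which the problem is feasible, so it can include exposure constraints. Define

$$\beta=\tau^2\sup_s\frac{S(s)}{\int_s^\infty S}=\tau^2\sup_p\frac{p}{\epsilon(p)}.\tag{15}$$

*Theorem 8:* Under Assumption 3, $\beta<\alpha$. Let $\mathbf w$ solve (1) with penalty (14), and let $N\to\infty$.

(a) If $K=o(N)$ and $\liminf\min_id_i/N>0$ (the diversified regime), then $\limsup\mathbb E[\boldsymbol\mu^T\mathbf w]\le\beta$.

(b) If $K=1$ and all $d_i$ equal $d=o(N)$, then $\mathbb E[\boldsymbol\mu^T\mathbf w]\to0$.

*Proof:* See Appendix C. ■

Thus the quantile portfolio earns the steepest *tangent* slope of the curve $\epsilon\mapsto p$, whereas these mean-variance portfolios earn at most its steepest *chord* slope from the origin. In an equicorrelated market with equal variances, a subsequence argument extends the bound $\beta$ to every sequence of risk aversions. If the risk aversion is fixed, all of the alpha is lost.

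### D. Learning the Fraction From One Cross-Section

Equation (13) suggests a rule that needs neither $\tau$, nor the error law, nor any realized out-of-sample return. Fix $p_0\in(0,1/4)$ and let

$$\delta=\tfrac12p_0(K/N)^{1/6},\qquad \mathcal P=\{p_0+j\delta:j=0,1,\dots\}\cap[p_0,1-p_0].$$

Put $W(p)=p\,\hat{\boldsymbol\mu}^T\mathbf q_p$, and let $\hat p$ minimize

$$Q(p)=\frac{p}{\delta^2}\big[2W(p)-W(p-\delta)-W(p+\delta)\big]\tag{16}$$

over $\mathcal P$. The quantity $Q(p)$ estimates $\epsilon'(p)$.

*Theorem 9:* Under Assumption 3, suppose $h$ has a maximizer $t$ with $S(t)\in[p_0,1-p_0]$. Then, for every $\mathbf B$,

$$\mathbb E[\boldsymbol\mu^T\mathbf q_{\hat p}]\ge\alpha-C(K/N)^{1/3}.$$

*Proof:* See Appendix D. ■

When $K=o(N)$, this single rule asymptotically matches the expected alpha of the best optimizer designed with full knowledge of the laws.

## V. From Optimizers to All Portfolio Rules

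The preceding results have two limitations. With exactly Gaussian alphas and errors, $A$ is increasing and no fixed fraction is optimal. With heavy tails, a nonmonotone rule that knows the law can exceed $\alpha$ by avoiding the largest signals. We now allow Gaussian errors and arbitrary rules, but let some signals be unreliable in an unknown way.

Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail. For $0<\eta\le1/6$, define $t>0$ and $p$ by

$$\frac{\varphi(t)}t-\bar\Phi(t)=\frac{\eta}{1-\eta},\qquad p=(1-\eta)\bar\Phi(t)+\eta=(1-\eta)\frac{\varphi(t)}t.\tag{17}$$

The left side of the first equation decreases from $\infty$ to $0$ and exceeds $1/5$ at $t=0.7$. Hence $t>0.7$, which gives $p<(1-\eta)/2$.

*Assumption 4:* The variables $\mu_i\sim\mathcal N(0,\tau^2)$ and $e_i\sim\mathcal N(0,1-\tau^2)$ are independent, with $0<\tau<1$. With probability $1-\eta$, independently of both, $y_i=\mu_i+e_i$. Otherwise $y_i$ is an independent draw from an unknown law $H_i$. Each $H_i$ may be any atomless law with first absolute moment at most $M_0$, where $M_0\ge(1-\eta)\bar\Phi(t)/(\eta t)$ is fixed.

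The laws $H_i$ may differ across assets and may be chosen with knowledge of $\mathbf B$ and of the rule.

*Theorem 10:* Under Assumption 4, for every $\mathbf B$,

$$\tau^2t-C\frac KN\ \le\ \inf_{H_1,\dots,H_N}\mathbb E[\boldsymbol\mu^T\mathbf q_p]\ \le\ \sup_{\mathbf w}\inf_{H_1,\dots,H_N}\mathbb E[\boldsymbol\mu^T\mathbf w]\ \le\ \tau^2t,\tag{18}$$

where the supremum is over all rules.

*Proof:* For the upper bound, give every $H_i$ the density

$$\frac{1-\eta}{\eta t}\,(y-t)^+\varphi(y).$$

It integrates to one by (17), and its first moment is $(1-\eta)\bar\Phi(t)/(\eta t)$. Under this law, $m_i(y)=\tau^2\min(y,t)$. Hence every rule satisfies $\mathbb E[\boldsymbol\mu^T\mathbf w]=\mathbb E[\mathbf m^T\mathbf w]\le\tau^2t$.

For the lower bound, fix any admissible laws $H_i$. Apply Lemma 3 with

$$z_i=y_i-t,\qquad p_i=p,\qquad c_i=\frac1{pN},\qquad \pi_i(s)=\frac{m_i(s+t)}{\tau^2}-t.$$

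The law of $y_i$ dominates $(1-\eta)\varphi$ and $|m_i(y)|\le\tau^2|y|$, so the regularity conditions hold uniformly in $H_i$.

Let $x=s+t$ and let $Z$ be standard normal. Then

$$\begin{aligned}G_i(s)&=(1-\eta)\mathbb E(Z-x)^+-\eta x\,H_i((x,\infty))+p(x-t)\\&\ge(1-\eta)\mathbb E(Z-x)^+-\eta x^++p(x-t)=:\Gamma(x).\end{aligned}$$

On $[0,\infty)$, the function $\Gamma$ is convex, and (17) gives $\Gamma(t)=\Gamma'(t)=0$. For $x<0$, we have $\Gamma'(x)=p-(1-\eta)\bar\Phi(x)<0$, so $\Gamma(x)\ge\Gamma(0)\ge0$. Thus (6) holds with $\gamma_i=0$. Since $\mathbf 1^T\mathbf q_p=1$, inequality (7) becomes $\mathbb E[\boldsymbol\mu^T\mathbf q_p]/\tau^2-t\ge-CK/N$. ■

The fraction $p$ depends only on $\eta$, and not on the signal strength or the factor structure.

## VI. Numerical Illustration

The values below are evaluations of (11), (15), and (17), not backtests.

Consider Student errors with $n$ degrees of freedom and weak signals. The Student log-density is Lipschitz, so the ratio of $f$ to the Student density tends to one uniformly as $\tau\to0$. For $n=2$, the limiting hazard rate at fraction $p$ is $2\sqrt2\,p^{1/2}(1-p)^{3/2}$. It is maximized at exactly $p=1/4$, and $\beta/\alpha\to4/(3\sqrt3)$. Table I adds $n=3$ and $n=4$. Tail indices near three are reported for individual stock returns [17].

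TABLE I. Student Errors in the Weak-Signal Limit

| $n$ | Optimal fraction | Quintile, $A(t_{0.2})/\alpha$ | Mean-variance bound, $\beta/\alpha$ |
|---|---|---|---|
| 2 | 25.0% | 0.985 | 0.770 |
| 3 | 16.8% | 0.995 | 0.887 |
| 4 | 11.3% | 0.962 | 0.931 |

In each case, the untuned quintile portfolio asymptotically earns over 96% of the largest alpha available to any optimizer. It also beats every mean-variance portfolio covered by Theorem 8. The relevant tail is that of the signal error, so these numbers need not apply to means taken over long windows.

For contaminated Gaussian signals, the rates $\eta=2\%$, $5\%$, $6.5\%$, and $10\%$ give $p\approx8.7\%$, $16.7\%$, $20.0\%$, and $26.5\%$.

## VII. Conclusion

In a large factor market with Gaussian alphas and independent long-tailed errors, no penalty improves on the quantile portfolio by more than $O(K/N)$ in expected alpha. Under contamination of Gaussian signals, no rule improves on its worst case by more than that order. Both models determine the fraction to hold, and both give values near 20% for plausible parameters.

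The analysis is single-period and takes the loadings as known. It also requires the penalty to be independent of the asset-specific alphas and errors. A covariance matrix estimated from the same sample may reveal those errors, and Theorem 4 then applies only if its assumptions hold conditionally on that estimate.

## Appendix

### A. Proof of Lemma 3

The proof charges the loss on each asset to the probability that the quantile regression interpolates it. The number of interpolated points is familiar as a measure of degrees of freedom [15].

*Step 1: The dual solution.* Let $\hat{\mathbf v}$ be the minimum-norm solution of the dual problem

$$\underset{\mathbf v\in\mathcal V}{\text{minimize}}\quad\sum_ic_i\big[(z_i-v_i)^++p_iv_i\big].$$

By complementary slackness, $a_i=1$ if $z_i>\hat v_i$, and $a_i=0$ if $z_i<\hat v_i$.

The restriction of $\mathcal V$ to any $K+1$ coordinates is a proper subspace. Independent atomless variables lie in it with probability zero. Hence almost surely $z_i=\hat v_i$ for at most $K$ indices, which proves the first claim.

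*Step 2: Dependence on one coordinate.* Fix $\mathbf z_{-i}$. Suppose $z_i>\hat v_i$, and replace $z_i$ by any other number above $\hat v_i$. Near $\hat{\mathbf v}$, the dual objective changes by a constant. By convexity, $\hat{\mathbf v}$ remains a minimizer, and the two sets of minimizers agree near it. A local minimizer of the norm on a convex set is global, so $\hat{\mathbf v}$ is unchanged.

Consequently, the set $\{z_i:z_i>\hat v_i\}$ is an interval $(U,\infty)$, possibly empty, on which $\hat v_i=U$. Similarly, $\{z_i:z_i<\hat v_i\}=(-\infty,L)$, on which $\hat v_i=L$. These sets are disjoint, so $L\le U$.

Thus $\hat v_i$ is the projection of $z_i$ onto an interval $[L,U]$, possibly unbounded, that depends only on $\mathbf z_{-i}$. Put

$$\rho_i=\mathbb P(L\le z_i\le U\mid\mathbf z_{-i}).$$

By Step 1, $\sum_i\mathbb E\rho_i\le K$.

*Step 3: An inequality for one asset.* Define $X_i=\pi_i(z_i)a_i-\hat v_i(a_i-p_i)$. Let $s$ be the projection of $0$ onto $[L,U]$, and put $\iota=1\{z_i>s\}$. Then

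$$X_i=\big[(\pi_i(z_i)-s)\iota+p_is\big]+(\pi_i(z_i)-s)(a_i-\iota)-(\hat v_i-s)(a_i-p_i).$$

We have $a_i=\iota$ when $z_i\notin[L,U]$. If $s>0$, then $s=L$ and $a_i\le\iota$ almost surely. If $s<0$, then $s=U$ and $a_i\ge\iota$. So $-s(a_i-\iota)\ge0$ almost surely.

Projection is 1-Lipschitz, so $|\hat v_i-s|\le\min(U-L,|z_i|)$. Therefore $\mathbb E[X_i\mid\mathbf z_{-i}]\ge G_i(s)-\Lambda$, where

$$\Lambda=\mathbb E\big[|\pi_i(z_i)|\,1\{L\le z_i\le U\}\mid\mathbf z_{-i}\big]+\min(U-L,M).$$

Let $C_0=M(M+2)$. Then $\Lambda\le C_0$ and $\gamma_i\le G_i(0)\le C_0$. Markov's inequality gives $s(p_i-\mathbb P(z_i>s))\ge p_0|s|-M$, so $G_i(s)\ge p_0|s|-C_0$.

Set $R=3C_0/p_0$ and $\kappa_0=\kappa(R+1)$. There are three cases.

- If $|s|>R$, then $G_i(s)-\Lambda\ge C_0\ge\gamma_i$.
- If $|s|\le R$ and $U-L\ge1$, then $\rho_i\ge\kappa_0$. Hence $\Lambda\le C_0\rho_i/\kappa_0$.
- If $|s|\le R$ and $U-L<1$, then $[L,U]\subset[-R-1,R+1]$. Hence $\Lambda\le(M(R+2)+1/\kappa_0)\rho_i$.

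Using (6) in the last two cases, we always have $\mathbb E[X_i\mid\mathbf z_{-i}]\ge\gamma_i-C\rho_i$.

*Step 4: Summation.* Since $\hat{\mathbf v}\in\mathcal V$, feasibility gives $\sum_ic_iX_i=\sum_ic_i\pi_i(z_i)a_i$. Take expectations and use $\sum_i\mathbb E\rho_i\le K$ to obtain (7).

### B. Proof of Theorem 7

The hypotheses and Lemma 6 give $\alpha-A(s)\ge c\min\{(s-t)^2,1\}$ on $[-\infty,\infty)$. The measure $\nu=\sum_i\nu_i$ has mass one, and (3) gives

$$\Delta(\mathbf w)\ge c\int\min\{(s-t)^2,1\}\,d\nu(s).\tag{19}$$

(a) For a fixed $s$, the quantity

$$\mathbb E\big|1\{y>s\}-S(s)1\{y>t\}/p\big|$$

is at most $2S(s)$ and also at most $2|S(s)-p|$. Since $f$ is bounded and $S(s)\ge S(t+1)$ for $|s-t|\le1$, it is at most $CS(s)\min\{|s-t|,1\}$.

Now $w_i=\int_0^11\{y_i>T_i(x)\}\,dx$ and $\tilde w_i=\int_0^1S(T_i(x))\,dx$. By (4), the left side of (a) is at most $C\int\min\{|s-t|,1\}\,d\nu$. The Cauchy–Schwarz inequality and (19) finish the proof.

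(b) Fix $i$. We have $\Pi_{ii}\ge1/N$ because $\mathbf 1\in\mathcal V$. Let $\mathbf v$ be the $i$-th column of $\boldsymbol\Pi$ divided by $\Pi_{ii}$. Then $\mathbf v\in\mathcal V$, $v_i=1$, and $\|\mathbf v\|_2^2=1/\Pi_{ii}$.

Fix $x$ and $\omega$, and write $T(\mathbf y_{-i})=T_i(x)$. Invariance gives

$$T(\mathbf y_{-i}+s\mathbf v_{-i})=T(\mathbf y_{-i})+s.$$

If $\mathbf v_{-i}=\mathbf 0$, then $T$ is never finite. Otherwise, decompose the integral over $\mathbf y_{-i}$ in (4) into lines parallel to $\mathbf v_{-i}$. On a line where $T$ is finite, choose the origin $\mathbf y^0_{-i}$ so that $T=s$. The contribution of this line to $\nu_i$ has density proportional to

$$\psi(s)=S(s)\prod_{j\ne i}f(y_j^0+sv_j).$$

Both $f$ and $S$ are convolutions of $\varphi_\tau$ with positive measures. Multiplying either by $\exp(s^2/2\tau^2)$ gives a Laplace transform, which is log-convex. Hence $(\log\psi)''\ge-1/(\tau^2\Pi_{ii})$.

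Integrating the resulting Taylor lower bound around any $s_0$ gives $\int\psi\ge\psi(s_0)\,\tau\sqrt{2\pi\Pi_{ii}}$. So the interval $|s-t|\le\tau\sqrt{\Pi_{ii}}/2$ carries at most a fraction $1/\sqrt{2\pi}<1/2$ of the mass of each line.

In either case, at least half of the mass of $\nu_i$ lies outside that interval. Since $\Pi_{ii}\le1$, inequality (19) gives $\Delta(\mathbf w)\ge c\sum_i\Pi_{ii}\mathbb Ew_i$. The last claim follows from $\operatorname{tr}\boldsymbol\Pi=K$.

### C. Proof of Theorem 8

The ratio $S(s)/\int_s^\infty S$ equals $\int_s^\infty hS\big/\int_s^\infty S$. It is continuous, strictly smaller than $\max h$, and tends to zero at both ends of the line. Hence $0<\beta<\alpha$.

(a) Let $\mathbf D=\operatorname{diag}(d_i)$, and let $\Psi(\mathbf w)$ be $g_0(\mathbf B^T\mathbf w)$ plus the convex indicator of the simplex. The solution is characterized by $\hat{\boldsymbol\mu}-\mathbf D\mathbf w\in\partial\Psi(\mathbf w)$. Thus $\mathbf D^{1/2}\mathbf w$ is a proximal map of $\mathbf D^{-1/2}\hat{\boldsymbol\mu}$. So $\mathbf w$ is Lipschitz, and almost everywhere its Jacobian $\mathbf J$ is symmetric with

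$$\mathbf 0\preceq\mathbf D^{1/2}\mathbf J\mathbf D^{1/2}\preceq\mathbf I.$$

Let $I$ be the support of $\mathbf w$. Suppose $\mathbf x$ is supported on $I$ and $\mathbf B^T\mathbf x=\mathbf 0$. Then $\Psi(\mathbf w+s\mathbf x)$ is constant for small $|s|$, so every subgradient at $\mathbf w$ is a subgradient at $\mathbf w+s\mathbf x$. The solution at $\hat{\boldsymbol\mu}+s\mathbf D\mathbf x$ is therefore $\mathbf w+s\mathbf x$.

It follows that $\mathbf D^{1/2}\mathbf J\mathbf D^{1/2}$ has the eigenvalue one with multiplicity at least $|I|-K$. Also $J_{ii}=0$ for $i\notin I$, since $w_i$ is then at its minimum. Hence

$$\ell_i:=1\{i\in I\}-d_iJ_{ii}\in[0,1],\qquad\sum_i\ell_i\le K.$$

Choose $s_0$ such that $\tau^2h\le\beta$ on $(-\infty,s_0]$. Condition on $(\mathbf y_{-i},\omega)$, and let $T=\inf\{y_i:w_i>0\}$. Write $w_i$ as its limit at $-\infty$ plus the integral of $J_{ii}$, and use $AS=\tau^2f$. Dropping nonpositive terms gives

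$$\begin{aligned}\mathbb E[(\mu_i-\beta)w_i\mid\mathbf y_{-i},\omega]&\le\frac1{d_i}\int_{s_0}^\infty(\tau^2f-\beta S)\big(1\{s>T\}-\ell_i\big)\,ds\\&\le\frac\beta{d_i}\int_{s_0}^\infty S\,\ell_i\,ds.\end{aligned}$$

The second step holds because $\int_x^\infty(\tau^2f-\beta S)\le0$ for every $x$, by (15).

Put $Z_i=1\{y_i>s_0\}/h(y_i)$, so that $\mathbb EZ_i=\int_{s_0}^\infty S<\infty$. For every $R>0$,

$$\mathbb E[\boldsymbol\mu^T\mathbf w]-\beta\le\frac{\beta}{\min_id_i}\,\mathbb E\sum_i\ell_iZ_i\le\frac{\beta N}{\min_id_i}\Big(\frac{KR}N+\mathbb E(Z_1-R)^+\Big).$$

Let $N\to\infty$ and then $R\to\infty$.

(b) Here $w_i=(y_i-\chi)^+/d$, where $\chi$ solves $\sum_j(y_j-\chi)^+=d$. Fix $R$. On the event

$$E_i=\Big\{\sum_{j\ne i}(y_j-R)^+>d\Big\},$$

which depends only on $\mathbf y_{-i}$, all the thresholds $T_i(x)$ are at least $R$. If more than $d+1$ of the $y_j$ exceed $R+1$, then every $E_i$ occurs. The proof of Lemma 2, applied conditionally on $(\mathbf y_{-i},\omega)$, gives

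$$0\le\mathbb E[\boldsymbol\mu^T\mathbf w]\le\sup_{s\ge R}A(s)+\alpha\,\mathbb P\big(\#\{j:y_j>R+1\}\le d+1\big).$$

The probability tends to zero because $d=o(N)$. Now let $R\to\infty$.

### D. Proof of Theorem 9

All bounds below are uniform for $p\in[p_0/2,1-p_0/2]$. Let $\mathbf w^0_p$ and $\mathcal E_p$ be as in (8), with $z_i=y_i-t_p$. The derivation of (8) did not use optimality of the cutoff, so $\mathbb E\mathcal E_p\le CK/N$. Moreover,

$$W(p)=\frac pN\mathbf 1^T\mathbf B\boldsymbol\theta+pt_p+\frac1N\sum_i(y_i-t_p)^+-p\,\mathcal E_p.$$

The first term is linear in $p$ and cancels in (16).

The smooth function $W_0(p)=pt_p+\mathbb E(y-t_p)^+$ satisfies $W_0'(p)=t_p$ and $-pW_0''(p)=1/h(t_p)$. Replacing $W$ by $W_0$ in (16) therefore gives $1/h(t_p)+O(\delta^2)$.

The sampling error involves the function

$$2(y-t_p)^+-(y-t_{p-\delta})^+-(y-t_{p+\delta})^+.$$

It is $O(\delta)$ on an event of probability $2\delta$ and $O(\delta^2)$ elsewhere, so its variance is $O(\delta^3)$. The grid has $O(1/\delta)$ points. Summing over the grid the second moments of the sampling errors and the first moments of the $\mathcal E_p$, we get

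$$\mathbb E\max_{p\in\mathcal P}\Big|Q(p)-\frac1{h(t_p)}\Big|\le C\Big(\delta^2+\frac1{\delta\sqrt N}+\frac K{N\delta^3}\Big)\le C(K/N)^{1/3}.$$

Some grid point is within $\delta$ of $S(t)$, where the smooth function $p\mapsto1/h(t_p)$ has its minimum. The grid minimum thus exceeds $1/h(t)$ by $O(\delta^2)$. Since $h(t)-h(s)\le h(t)^2\big(1/h(s)-1/h(t)\big)$ for all $s$, we conclude that

$$\mathbb E\,A(t_{\hat p})\ge\alpha-C(K/N)^{1/3}.\tag{20}$$

Finally, decompose

$$\mathbf m^T\mathbf q_p=m(t_p)+(\mathbf m-m(t_p)\mathbf 1)^T\mathbf w^0_p+(\mathbf m-m(t_p)\mathbf 1)^T(\mathbf q_p-\mathbf w^0_p).$$

The first two terms together have mean $A(t_p)$ and variance $O(1/N)$. By (12), the third is at most $C\mathcal E_p$ in absolute value. Hence

$$\mathbb E\max_{p\in\mathcal P}\big|\mathbf m^T\mathbf q_p-A(t_p)\big|\le C\Big(\frac1{\sqrt{N\delta}}+\frac K{N\delta}\Big)\le C(K/N)^{1/3}.$$

As $\mathbf q_{\hat p}$ is a function of $(\mathbf y,\omega)$, we have $\mathbb E[\boldsymbol\mu^T\mathbf q_{\hat p}]=\mathbb E[\mathbf m^T\mathbf q_{\hat p}]$. Together with (20), this proves the theorem.

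## References

[1] R. Zhou and D. P. Palomar, "Understanding the quintile portfolio," *IEEE Trans. Signal Process.*, vol. 68, 2020, doi: 10.1109/TSP.2020.3006761.

[2] H. Markowitz, "Portfolio selection," *J. Finance*, vol. 7, no. 1, pp. 77–91, 1952.

[3] V. DeMiguel, L. Garlappi, and R. Uppal, "Optimal versus naive diversification: How inefficient is the 1/N portfolio strategy?" *Rev. Financial Studies*, vol. 22, no. 5, pp. 1915–1953, 2009.

[4] G. C. Pflug, A. Pichler, and D. Wozabal, "The 1/N investment strategy is optimal under high model ambiguity," *J. Banking Finance*, vol. 36, no. 2, pp. 410–417, 2012.

[5] M. Yuan and G. Zhou, "Why naive 1/N diversification is not so naive, and how to beat it?" *J. Financial Quant. Anal.*, vol. 59, 2024.

[6] M. Noguer i Alonso, "The mathematics of heuristic portfolio optimization (HPO)," arXiv:2606.12612, 2026.

[7] R. Da, S. Nagel, and D. Xiu, "The statistical limit of arbitrage," NBER Working Paper, 2024.

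[8] R. B. Myerson, "Optimal auction design," *Math. Operations Res.*, vol. 6, no. 1, pp. 58–73, 1981.

[9] "Nonmonotone scaling of best-of-N under reward misalignment," arXiv:2612.37479, 2026.

[10] C. Gui, Y. Shao, L. Li, J. Guo, and M. Wang, "Whether or where? Tail calibration signals finite-budget reward hacking in best-of-N selection," arXiv:2610.34375, 2026.

[11] M. Drugov and D. Ryvkin, "Tournament rewards and heavy tails," *J. Econ. Theory*, vol. 190, 2020, Art. no. 105116.

[12] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, no. 1, pp. 73–101, 1964.

[13] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, vol. 46, no. 1, pp. 33–50, 1978.

[14] C. Gutenbrunner and J. Jurečková, "Regression rank scores and regression quantiles," *Ann. Statist.*, vol. 20, no. 1, pp. 305–330, 1992.

[15] Y. Li and J. Zhu, "$L_1$-norm quantile regression," *J. Comput. Graph. Statist.*, vol. 17, no. 1, pp. 163–185, 2008.

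[16] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, no. 6, pp. 1135–1151, 1981.

[17] V. Plerou, P. Gopikrishnan, L. A. N. Amaral, M. Meyer, and H. E. Stanley, "Scaling of the distribution of price fluctuations of individual companies," *Phys. Rev. E*, vol. 60, no. 6, pp. 6519–6529, 1999.
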